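\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath}

\newenvironment{dwd}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{defi}{Definition}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\1{\mathbf{1}}
\def\va{\varepsilon}
\def\ls{\leqslant}
\def\gs{\geqslant}
\def\disc{\mathrm{disc}}
\def\ccS{{\cal S}}
\def\ccG{{\cal G}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{\bf The optimal failure exponent in the smoothed Koml\'os problem with Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be a $d\times n$ matrix with columns of Euclidean norm at most $1$, and let $R$ have independent ${\cal N}(0,\sigma^2/d)$ entries, $\sigma\gs1$. For $n=\kappa d\log d$, Bednorz and Godlewski bound the probability that $M+R$ has discrepancy above $\sigma\sqrt{\log d}\,d^{-\kappa/32}$ by a quantity of order $1/\log d$. We show that for fixed $\kappa$ and every $M$ this probability equals $n^{-(1/2+o(1))n}$. The lower bound comes from an explicit obstruction in one row, and the matching upper bound from Fourier analysis and analytic continuation. We also find the logarithmic asymptotics of the tail at all higher levels of the discrepancy.
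\end{abstract}

\section{History}

The discrepancy of a $d\times n$ matrix $A$ is
\[
\disc(A)=\min_{x\in\{-1,1\}^n}\|Ax\|_\infty .
\]
We call $M$ a Koml\'os matrix if its columns have Euclidean norm at most $1$. For a long time the best bound for such matrices was that of Banaszczyk \cite{Ban}.

\begin{theo}\label{th:ban}
Every $d\times n$ Koml\'os matrix satisfies $\disc(M)\ls C\sqrt{1+\log d}$, with a universal $C$.
\end{theo}

In 2026 Guo, Fang and Lu \cite{GFL} removed the logarithm, as Koml\'os had conjectured; see also \cite{KL}.

A wide matrix perturbed by noise has much smaller discrepancy. Throughout, $R$ is a $d\times n$ matrix with independent ${\cal N}(0,\sigma^2/d)$ entries. For $d=o(n)$ the typical order of $\disc(R)$ is $\sigma\sqrt{n/d}\,2^{-n/d}$ \cite{TMR}. Bansal, Jiang, Meka, Singla and Sinha \cite{BJMSS} proved that $\disc(M+R)\ls 1/\mathrm{poly}(d)$ with probability $1-o(1)$ for every Koml\'os matrix $M$, if $\sigma\ls1$ and $n=\omega(d\log d)\sigma^{-4/3}$. In their Remark 1.2 they ask for a high probability version when $n=\omega(d\log d)$. Rademacher noise is treated in \cite{AHT}. Bednorz and Godlewski \cite{BG} state the following quantitative result.

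\begin{theo}\label{th:BG}
For $\kappa,\sigma\gs1$ put $n=\kappa d\log d$ and $\va=\sigma\sqrt{\log d}\,d^{-\kappa/32}$. For every Koml\'os matrix $M$, with probability at least $1-c(d)$ over $R$, some signing $x$ in the support of a reweighted Gram--Schmidt walk satisfies $\|(M+R)x\|_\infty\ls\va$. Here $c(d)$ is of order $1/\log d$.
\end{theo}

Both \cite{BJMSS} and \cite{BG} use the second moment method. For $M=0$ and $d$ proportional to $n$, tail bounds close to the typical value were obtained by Altschuler \cite{Alt}. We know of no earlier result that determines the size of the failure probability when $n$ is of order $d\log d$, even for $M=0$.

\section{Main results}

We determine how far $c(d)$ in Theorem \ref{th:BG} can be improved when any distribution on signings may be used. The first result is a lower bound.

\begin{theo}\label{th:low}
Let $n\gs4$, $d\gs 1$ and $\sigma\gs1$. For every $d\times n$ Koml\'os matrix $M$ and every $t\gs0$,
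\[
\P\Big(\disc(M+R)>\frac{\sigma t}{\sqrt d}\Big)\gs(2n)^{-n/2}\exp\Big(-\frac12(t+3\sqrt n)^2\Big).
\]
\end{theo}

Taking $t=\sqrt n$, we see that $c(d)\gs n^{-n/2}e^{-9n}$, whatever distribution replaces the Gram--Schmidt walk. Our main result is that the exponent $\frac12n\log n$ is correct. Let
\[
\va_0=\sigma\sqrt{\frac nd}\,\exp\Big(-\min\Big\{\frac n{30d},\ \log^2n\Big\}\Big).
\]

\begin{theo}\label{th:up}
For every $\kappa>0$ there are $C$ and $n_0$ with the following property. If $n\gs n_0$, $1\ls d\ls n/(\kappa\log n)$ and $\sigma\gs1$, then every $d\times n$ Koml\'os matrix $M$ satisfies
\[
\P\big(\disc(M+R)>\va_0\big)\ls n^{-n/2}\exp\big(Cn\sqrt{\log n}\big).
\]
\end{theo}

The same argument gives the whole tail above $\va_0$.

\begin{theo}\label{th:tail}
Fix $\kappa>0$. As $n\to\infty$, uniformly over $d,\sigma,M$ as in Theorem \ref{th:up} and over $\va\gs\va_0$,
\[
\log\P\big(\disc(M+R)>\va\big)=-\Big(\frac12+o(1)\Big)\Big(n\log n+\frac{d\va^2}{\sigma^2}\Big).
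\]
\end{theo}

For fixed $\kappa$ and large $d$, the parameters of Theorem \ref{th:BG} satisfy $d\ls 2n/(\kappa\log n)$ and $\va_0\ls\va\ls\sigma\sqrt{n/d}$. Hence, for every Koml\'os matrix,
\[
\P\Big(\disc(M+R)>\sigma\sqrt{\log d}\,d^{-\kappa/32}\Big)=n^{-(1/2+o(1))n}.
\]
Our upper bounds allow all signings. They say nothing about the support of the Gram--Schmidt walk, and they are not algorithmic. At the end of the paper we extend them to fixed $\sigma<1$, which answers the question from \cite{BJMSS} for fixed $\sigma$.

Let us describe the proof of Theorem \ref{th:up}. On events of probability $n^{-n/2}$ the columns may be nearly flat or nearly periodic in a few directions, so one cannot rely on a local limit theorem for their random signed sum. We use analyticity instead. If the discrepancy is large, a smoothed density of the signed sum vanishes on a small cube. This density is very close to an entire function of controlled growth. It must therefore stay small along a path that leads from the cube to a point where we know it to be large.

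We run this argument twice: first inside a subspace $V$ of small dimension that contains the degenerate directions, and then along $V^\perp$. The factor $n^{-n/2}$ arises in the first step.

Fourier inversion was used for discrepancy and related existence problems in \cite{KLP,HR,FS}. The use of level sets and their multiples in Section \ref{s:clean} goes back to Hal\'asz \cite{Hal}. As in \cite{BJMSS,BG}, we control $M$ through a subgaussian law on signings. Ours is a Gibbs measure; other Gibbs measures on signings are studied in \cite{AS}.

\section{The lower bound}\label{s:low}

From now on $|\cdot|$ is the Euclidean norm and
\[
A=\frac{\sqrt d}{\sigma}(M+R).
\]
The columns $a_1,\ldots,a_n$ of $A$ are independent Gaussian vectors with identity covariance, and $|\E a_j|\ls\sqrt d$.

To prove Theorem \ref{th:low} we use the familiar obstruction from number partitioning, in which one number exceeds the sum of the others. Since $\|\E A\|_F^2\ls nd$, some row $b=(b_1,\ldots,b_n)$ of $A$ satisfies $|\E b|\ls\sqrt n$. Consider the box
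\[
t+\sqrt n\ls b_1\ls t+\sqrt n+1,\qquad |b_j|\ls n^{-1/2}\quad(j\gs2).
\]
On this box $|\ip{b,x}|>t$ for every signing $x$. Its volume is at least $(2/\sqrt n)^n$, and its points are within distance $t+2\sqrt n+2\ls t+3\sqrt n$ of $\E b$. Therefore
\[
\P(\disc(A)>t)\gs\Big(\frac2{\pi n}\Big)^{n/2}\exp\Big(-\frac12(t+3\sqrt n)^2\Big),
\]
which proves Theorem \ref{th:low}.

\section{Notation and two tools}

Appending rows of independent standard Gaussians to $A$ cannot decrease its discrepancy. For the upper bounds we may thus replace $d$ by $\max\{d,\lfloor n/(30\log^2n)\rfloor\}$. So we assume that
\[
K:=\frac nd\in[\kappa\log n,\ 31\log^2n],
\]
and it suffices to bound $\P(\disc(A)>t)$ for
\[
t\gs\tau:=\sqrt n\,e^{-K/30}.
\]
In what follows $n$ is large. The constants $c,C>0$ and the symbols $O,o$ depend only on $\kappa$. Put
\[
D=\big\lceil e^{\sqrt{\log n}}\big\rceil,\qquad v=nD^2,\qquad L=2\sqrt n\log n .
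\]
We often use that $K=D^{o(1)}$, $D=n^{o(1)}$, $\log D=o(K)$ and $|\log\tau|+\log n=O(K)$.

Recall the Gaussian concentration inequality: a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u\gs0$ with probability at most $e^{-u^2/2}$. Since $\E|a_j|^2\ls2d$, it shows that
\begin{equation}\label{norms}
\max_j|a_j|\ls L,\qquad\|A\|_F^2\ls2.02\,nd
\end{equation}
with probability at least $1-(n+1)\exp(-\frac12n\log^2n)$.

Let $X$ be uniform on $\{-1,1\}^n$. For $\xi\in\R^d$ define
\[
w(\xi)=\prod_{j=1}^n|\cos\ip{\xi,a_j}|,\qquad q(\xi)=\sum_{j=1}^n\sin^2\ip{\xi,a_j}.
\]

The first tool is the potential argument from the analysis of the perceptron algorithm \cite{Nov}.

\begin{lema}\label{l:dec}
Let $\theta,\ell>0$ and let $u_1,\ldots,u_N\in\R^d$ have norm at most $\ell$. Let $\Lambda_s$ be the set of sums of $s$ vectors of the form $\pm\theta\ell^{-2}u_i$, so that $|\Lambda_s|\ls(2N)^s$. Every $y\in\R^d$ can be written as $y=y'+\lambda$, where $\lambda\in\Lambda_s$ for some $s\gs0$ and
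\[
\max_i|\ip{y',u_i}|\ls\theta,\qquad|y|^2\gs|y'|^2+s\theta^2/\ell^2 .
\]
\end{lema}
\begin{dwd}
If $\pm\ip{y,u_i}>\theta$, then subtracting $\pm\theta\ell^{-2}u_i$ from $y$ lowers $|y|^2$ by at least $\theta^2/\ell^2$. Repeat this for as long as possible.
\end{dwd}

The second tool is a form of the classical two-constants estimate.

\begin{lema}\label{l:prop}
For an entire function $F$, $0<\delta\ls1/2$ and an integer $m\gs1$,
\[
|F(1)|\ls(6/\delta)^m\max_{[0,\delta]}|F|+2(2-\delta)^{-m}\max_{|z|=2}|F(z)| .
\]
\end{lema}
\begin{dwd}
Let $p$ be the polynomial of degree at most $m$ that agrees with $F$ at $z_j=j\delta/m$, $0\ls j\ls m$. By Lagrange's formula,
\[
|p(1)|\ls\max_{[0,\delta]}|F|\sum_{j=0}^m\frac{(m/\delta)^m}{j!(m-j)!}\ls(2e/\delta)^m\max_{[0,\delta]}|F| .
\]
The second term comes from Hermite's formula
\[
F(1)-p(1)=\frac1{2\pi i}\oint_{|z|=2}\frac{F(z)}{z-1}\prod_{j=0}^m\frac{1-z_j}{z-z_j}\,dz .
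\]
\end{dwd}

\section{Analysis of the Gibbs measure}

In this section $A$ is a fixed matrix satisfying \eqref{norms}. Let $Y$ be a random vector with law
\[
\mu(B)=Z^{-1}\E_X\1_{AX\in B}\,e^{-|AX|^2/(2v)},\qquad Z=\E_Xe^{-|AX|^2/(2v)} .
\]
Jensen's inequality gives $Z\gs\exp(-\|A\|_F^2/(2v))$. Hence
\begin{equation}\label{Z}
Z\gs e^{-1.01d/D^2},\qquad\mu\big(|Y|^2>2.1\,nd\big)\ls e^{-0.04d/D^2}.
\end{equation}
We need bounds on the transforms of $\mu$ that do not lose the factor $Z^{-1}$. Define
\[
q_*(\xi)=\min_{\zeta\in\R^d}\big(q(\xi+\zeta)+v|\zeta|^2\big).
\]

\begin{prop}\label{p:gibbs}
For all $\xi,u\in\R^d$,
\[
\big|\E_\mu e^{i\ip{\xi,Y}}\big|\ls3e^{-q_*(\xi)/6},\qquad\E_\mu e^{\ip{u,Y}}\ls3e^{v|u|^2/2}.
\]
\end{prop}
\begin{dwd}
Let $\gamma$ be the density of ${\cal N}(0,v^{-1}I_d)$. Since $e^{-|y|^2/(2v)}=\int e^{i\ip{\zeta,y}}\gamma(\zeta)d\zeta$,
\begin{equation}\label{four}
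Z\,\E_\mu e^{i\ip{\xi,Y}}=\int\gamma(\zeta)\prod_j\cos\ip{\xi+\zeta,a_j}\,d\zeta .
\end{equation}
Put $h(x)=\1_{|x|<\pi/2}\cos x$ and $\psi(x)=e^{x^2/2}h(x)$. The function $\psi$ is even and log-concave, because $(\log\cos)''\ls-1$. Let
\[
Z_0=\int\gamma(\zeta)\prod_jh(\ip{\zeta,a_j})\,d\zeta,\qquad\Pi=\{\zeta:\ \max_j|\ip{\zeta,a_j}|\ls1/3\}.
\]
Apply Lemma \ref{l:dec} to the columns, with $\theta=1/3$ and $\ell=L$. For $\lambda\in\Lambda_s$ let
\[
\Pi_{s,\lambda}=\{\zeta\in\Pi:\ |\zeta+\lambda|^2\gs|\zeta|^2+s/(9L^2)\}.
\]
The sets $\lambda+\Pi_{s,\lambda}$ cover $\R^d$, and the one with $s=0$ is $\Pi$. We claim that
\begin{equation}\label{cell}
\int_{\Pi_{s,\lambda}}\gamma(\zeta+\lambda)\,w(\xi+\lambda+\zeta)\,d\zeta\ls e^{-vs/(36L^2)}e^{-q_*(\xi)/6}Z_0 .
\end{equation}

Reduce $\ip{\xi+\lambda,a_j}$ modulo $\pi$ to $[-\pi/2,\pi/2]$. If the residue lies in $[-1,1]$, call it $z_j$. Since $4/3<\pi/2$, for $\zeta\in\Pi$ we then have
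\[
|\cos\ip{\xi+\lambda+\zeta,a_j}|=h(\ip{\zeta,a_j}+z_j).
\]
Let $\beta$ be the number of remaining indices, and put $z_j=0$ for each of them. For such $j$ and $\zeta\in\Pi$,
\[
|\cos\ip{\xi+\lambda+\zeta,a_j}|\ls\cos(2/3)\ls e^{-1/6}\cos(1/3)\ls e^{-1/6}h(\ip{\zeta,a_j}+z_j).
\]
By the definition of $\Pi_{s,\lambda}$, the left side of \eqref{cell} is thus at most
\[
e^{-vs/(36L^2)}e^{-\beta/6}\Big(\frac v{2\pi}\Big)^{d/2}\int_{\R^d}e^{-Q(\zeta,\lambda,z)}\prod_j\psi(\ip{\zeta,a_j}+z_j)\,d\zeta,
\]
where
\[
Q(\zeta,\lambda,z)=\frac v4|\zeta|^2+\frac v4|\zeta+\lambda|^2+\frac12\sum_j(\ip{\zeta,a_j}+z_j)^2 .
\]

Let $Q_0(\lambda,z)=\min_\zeta Q(\zeta,\lambda,z)$. Then $Q-Q_0$ is a nonnegative quadratic form on $\R^d\times\R^d\times\R^n$. Marginals of log-concave functions are log-concave \cite{Pre}, so
\[
(\lambda,z)\mapsto\Big(\frac v{2\pi}\Big)^{d/2}\int e^{-(Q-Q_0)}\prod_j\psi(\ip{\zeta,a_j}+z_j)\,d\zeta
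\]
is log-concave. It is also even. Its maximum is therefore its value at the origin, which is $Z_0$. Finally, for our $\lambda,z$ and every $\zeta\in\R^d$, the bound $\sin^2x\ls\min\{1,x^2\}$ gives
\[
\frac\beta6+Q(\zeta,\lambda,z)\gs\frac16\big(q(\xi+\lambda+\zeta)+v|\lambda+\zeta|^2\big)\gs\frac16q_*(\xi).
\]
This proves \eqref{cell}.

Since $v/L^2=D^2/(4\log^2n)$, we have $\sum_{s\gs1}(2n)^se^{-vs/(36L^2)}\ls1/2$. Summing \eqref{cell}, we get
\[
\int\gamma(\zeta)w(\xi+\zeta)\,d\zeta\ls\frac32e^{-q_*(\xi)/6}Z_0,\qquad\int_{\R^d\setminus\Pi}\gamma w\ls\frac12Z_0 .
\]
For $\xi=0$, the region $\{\max_j|\ip{\zeta,a_j}|<\pi/2\}$ contributes exactly $Z_0$ to \eqref{four}, and it contains $\Pi$. Hence $Z\gs Z_0/2$, and the first assertion follows. For the second,
\[
Z\,\E_\mu e^{\ip{u,Y}}=e^{v|u|^2/2}\,\E_Xe^{-|AX-vu|^2/(2v)}\ls e^{v|u|^2/2}\int\gamma w\ls3Ze^{v|u|^2/2}.
\]
\end{dwd}

\section{Splitting the frequencies}

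Let $U\in\R^d$ be independent of $X$, with independent coordinates that have the symmetric triangular density on $[-\tau/4,\tau/4]$. Its characteristic function is $\chi(\xi)=\prod_i\chi_1(\xi_i)$, where $0\ls\chi_1\ls1$ and $\int\chi_1=8\pi/\tau$. Put $\omega=(2\pi n)^{-d/2}$.

For a standard Gaussian variable $g$ let
\[
\phi(r)=\sup_{x\in\R}\E|\cos(x+rg)| .
\]
As $r\to\infty$ we have $\phi(r)\to2/\pi<e^{-0.45}$. Fix an absolute constant $r_0\gs1$ such that $\phi(r)\ls e^{-0.45}$ for $r\gs r_0$. By the Schwarz inequality,
\[
\phi(r)^2\ls\tfrac12(1+e^{-2r^2})=e^{-r^2}\cosh(r^2)\ls e^{-r^2+r^4/2}.
\]
Hence $\phi(r)\ls e^{-0.49r^2}$ for $r\ls0.2$, and $\phi(r)\ls e^{-c}$ for $r\gs0.2$.

The next result says that first moment estimates for $w$ hold with overwhelming probability, once a few directions are set aside.

\begin{prop}\label{p:V}
With probability at least $1-e^{-d\sqrt D}$ there is a subspace $V\subset\R^d$ of dimension less than $D$ such that, with $r=r(\xi)=\mathrm{dist}(\xi,V)$,
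\begin{align}
(2\pi)^{-d}\int_{r>r_0}\chi w\,d\xi&\ls\omega e^{-0.41n},\label{high}\\
(2\pi)^{-d}\int_{r\ls r_0}\chi w\,e^{3r\sqrt{nd}}\,d\xi&\ls\omega e^{7d}.\label{low}
\end{align}
\end{prop}
\begin{dwd}
Fix a subspace $V$ of dimension $k<D$. We first bound the two integrals with $\phi(r)^n$ in place of $w$. The first one is at most
\[
(4/\tau)^de^{-0.45n}=\omega\,e^{n/30-0.45n+O(d)}\ls\omega e^{-0.415n}.
\]

For the second, the Cauchy--Binet formula gives $k$ coordinates such that the projection of $V$ onto them has determinant at least $d^{-k/2}$ in absolute value. Keeping only these factors of $\chi$, we get for every $\zeta\in V^\perp$
\[
\int_V\chi(\zeta+\eta)\,d\eta\ls(8\pi\sqrt d/\tau)^k=e^{o(d)} .
\]
It remains to integrate over $V^\perp$. Since $3r\sqrt{nd}\ls0.4nr^2+5.625d$, the region $r\ls0.2$ contributes at most
\[
e^{5.625d+o(d)}(2\pi)^{-d}\Big(\frac\pi{0.09n}\Big)^{(d-k)/2}=\omega\,e^{5.625d+o(d)}\,0.18^{-d/2}\ls\omega e^{6.5d}.
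\]
The ball of radius $r_0$ in $V^\perp$ has volume at most $(C/\sqrt d)^{d-k}=\omega e^{o(n)}$, and $\sqrt{nd}=o(n)$. So the region $0.2<r\ls r_0$ contributes at most $\omega e^{-cn+o(n)}$. Consequently the deterministic weight
\[
W_V(\xi)=\frac{\chi(\xi)}{2(2\pi)^d\omega}\Big(e^{0.415n}\1_{r>r_0}+e^{3r\sqrt{nd}-6.6d}\1_{r\ls r_0}\Big)
\]
satisfies
\begin{equation}\label{WV}
\int W_V(\xi)\,\phi(\mathrm{dist}(\xi,V))^n\,d\xi\ls1 .
\end{equation}

For $\xi_1,\ldots,\xi_D\in\R^d$ let $V_l=\mathrm{Lin}(\xi_1,\ldots,\xi_l)$, with $V_0=\{0\}$, and define
\[
I=\int\prod_{l=1}^DW_{V_{l-1}}(\xi_l)\,w(\xi_l)\;d\xi_1\cdots d\xi_D .
\]
The projections of the columns onto $V_{l-1}$ determine $w(\xi_1),\ldots,w(\xi_{l-1})$. Given these projections, the variables $\ip{\xi_l,a_j}$ are independent Gaussians with standard deviation $\mathrm{dist}(\xi_l,V_{l-1})$. Thus
\[
\E\prod_lw(\xi_l)\ls\prod_l\phi(\mathrm{dist}(\xi_l,V_{l-1}))^n .
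\]
Integrating in the order $\xi_D,\ldots,\xi_1$ and using \eqref{WV}, we obtain $\E I\ls1$.

So $I<e^{d\sqrt D}$ with probability at least $1-e^{-d\sqrt D}$. On this event some $V$ of dimension less than $D$ has $\int W_Vw\ls e^{d/\sqrt D}$, since otherwise the same order of integration would give $I\gs e^{d\sqrt D}$. This $V$ satisfies \eqref{high} and \eqref{low}.
\end{dwd}

\section{Clean levels}\label{s:clean}

Let $\Xi=2n^2/\tau$.

\begin{defi}
A number $T\in[D^2,n/D^4]$ is a clean level for $A$ if
\[
|\xi|\ls\Xi\ \mbox{ and }\ q(\xi)\ls T\quad\mbox{imply}\quad|\xi|\ls\frac T{\sqrt nD^2}.
\]
\end{defi}

We will need only one clean level. If there is none, almost all columns lie in a set of probability at most $n^{-1/2+o(1)}$.

\begin{prop}\label{p:clean}
There is a deterministic family $\ccS$ of at most $D^{Cn}$ Borel subsets of $\R^d$ with the following properties.
\begin{enumerate}
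\item $\P(a_j\in S)\ls D^9/\sqrt n$ for all $S\in\ccS$ and all $j$.
\item If $A$ satisfies \eqref{norms} and has no clean level, then some $S\in\ccS$ contains $a_j$ for at least $n-n/D$ indices $j$.
\end{enumerate}
\end{prop}
\begin{dwd}
Let $\nu$ be the largest integer with $D^{2\nu}\ls n/D^4$. Then $\sqrt n<D^{\nu+3}$ and $5\ls\nu\ls\frac12\log D$. Suppose that \eqref{norms} holds and no level is clean. For $5\ls i\ls\nu$ the level $D^{2i}$ gives a vector $\xi_i$ with
\[
q(\xi_i)\ls D^{2i},\qquad D^{2i-\nu-5}<|\xi_i|\ls\Xi .
\]
Let $i_0$ be the first index with $|\xi_i|\gs D^{i-5}$. It exists because $i=\nu$ qualifies. Define
\[
\eta_i=\big\lceil D^{i-5}/|\xi_i|\big\rceil\,\xi_i\quad(5\ls i<i_0),\qquad\eta_i=D^{i-i_0}\xi_{i_0}\quad(i_0\ls i\ls\nu).
\]
For $i<i_0$ the multiplier is at most $D^{\nu-i}$, and $D^{i-5}\ls|\eta_i|\ls2D^{i-5}$. Since $q(h\xi)\ls h^2q(\xi)$ for integers $h$, all these vectors satisfy $q(\eta_i)\ls D^{2\nu}$. Moreover $|\eta_5|\gs1$, $|\eta_{i+1}|\gs\frac D2|\eta_i|$ and $|\eta_\nu|\ls\sqrt n\,\Xi$.

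Round each $\eta_i$ to the grid $n^{-2}\Z^d$. The function $\sqrt q$ is Lipschitz with constant $\|A\|_F\ls n$. So after rounding we have $q(\eta_i)\ls2n/D^4$ and
\begin{equation}\label{lac}
|\eta_5|\gs\frac12,\qquad|\eta_{i+1}|\gs\frac D3|\eta_i|,\qquad|\eta_\nu|\ls2\sqrt n\,\Xi .
\end{equation}
The number of grid sequences satisfying \eqref{lac} is at most $\exp(CKd\nu)\ls D^{Cn}$.

Let $H=\lfloor D/12\rfloor$ and let $\Phi(x)=H^{-2}|\sum_{h=0}^{H-1}e^{2ihx}|^2$ be the normalized Fej\'er kernel. We define $\ccS$ as the family of sets
\[
S=\Big\{a\in\R^d:\ \prod_{i=5}^\nu\Phi(\ip{\eta_i,a})\gs\frac12\Big\},
\]
one for each grid sequence satisfying \eqref{lac}.

We have $0\ls\Phi\ls1$ and $1-\Phi(x)\ls2H^2\sin^2x$. Thus $a_j\notin S$ implies $\sum_i\sin^2\ip{\eta_i,a_j}>1/(4H^2)$. For the sequence constructed above, the number of such $j$ is at most $8H^2\nu n/D^4\ls n/D$. This proves the second property.

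For the first, the Fourier coefficients of $\Phi$ lie in $[0,1/H]$, so
\[
\E\prod_i\Phi(\ip{\eta_i,a_j})\ls H^{4-\nu}\sum_{|h_5|,\ldots,|h_\nu|<H}\exp\Big(-2\Big|\sum_ih_i\eta_i\Big|^2\Big).
\]
If $l$ is the last index with $h_l\neq0$, then \eqref{lac} gives
\[
\Big|\sum_ih_i\eta_i\Big|\gs\frac12|h_l||\eta_l|\gs\frac14|h_l|(D/3)^{l-5}.
\]
The sum over $h_5,\ldots,h_\nu$ is therefore at most
\[
1+\sum_{s\gs0}(2H)^s\sum_{h\neq0}\exp\big(-h^2(D/3)^{2s}/8\big)\ls C .
\]
By Markov's inequality,
\[
\P(a_j\in S)\ls CH^{4-\nu}\ls C\,13^\nu D^7/\sqrt n\ls D^9/\sqrt n .
\]
\end{dwd}

\section{Bound inside $V$}

This section and the next are deterministic in $A$. We write $P_V$ for the orthogonal projection onto $V$.

\begin{prop}\label{p:in}
Suppose that $A$ satisfies \eqref{norms} and $T$ is a clean level. Then for every subspace $V$ of dimension $k<D$,
\[
\mu\big(|P_VY|\ls\tau/4\big)\gs e^{-T}.
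\]
\end{prop}
\begin{dwd}
We may assume $k\gs1$. Let $\rho=\tau/n$ and define on $V$
\[
G(y)=\E_\mu\exp\Big(-\frac{|y-P_VY|^2}{2\rho^2}\Big).
\]
The function $(2\pi\rho^2)^{-k/2}G$ is a probability density. By Proposition \ref{p:gibbs} its second moment is at most $Cvk$, so half of its mass lies in a ball of radius $C\sqrt{vk}$ about the origin. Hence there is $y_0\in V$ with
\begin{equation}\label{y0}
|y_0|\ls C\sqrt nD^{3/2}\ls n,\qquad G(y_0)\gs\frac12\Big(\frac\rho{2n}\Big)^k\gs e^{-CDK}.
\end{equation}

Let $\eta$ be a centered Gaussian vector in $V$ with covariance $\rho^{-2}I_V$, and let $b=2T/(\sqrt nD^2)$. With $\hat\mu(\eta)=\E_\mu e^{i\ip{\eta,Y}}$ we have $G(y)=\E_\eta\,\hat\mu(\eta)e^{-i\ip{\eta,y}}$. Put
\[
G_0(y)=\E_\eta\1_{|\eta|\ls b}\,\hat\mu(\eta)e^{-i\ip{\eta,y}}.
\]
If $b<|\eta|\ls\Xi/2$, then $q_*(\eta)>T$. Indeed, otherwise there is $\zeta$ with $q(\eta+\zeta)\ls T$ and $|\zeta|\ls\sqrt{T/v}\ls b/2$, where we used $T\gs D^2$. Then $b/2<|\eta+\zeta|\ls\Xi$, which is impossible at a clean level. Moreover $\Xi/2=n/\rho$ and $\P(|\eta|>n/\rho)\ls2^{k/2}e^{-n^2/4}$. By Proposition \ref{p:gibbs},
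\begin{equation}\label{GG}
|G-G_0|\ls4e^{-T/6}\quad\mbox{on }V .
\end{equation}

Suppose that the assertion fails. For $|y|\ls\tau/8$ we then have $G(y)\ls e^{-T}+e^{-n^2/128}$, and so $|G_0(y)|\ls6e^{-T/6}$. The function $F(z)=G_0(zy_0)$ is entire. With $\delta=\tau/(8n)$ it satisfies
\[
\max_{[0,\delta]}|F|\ls6e^{-T/6},\qquad\max_{|z|=2}|F(z)|\ls e^{2b|y_0|}\ls e^{CT/\sqrt D}.
\]
Apply Lemma \ref{l:prop} with $m=\lceil TD^{-1/3}\rceil$. Since $m\log(6/\delta)=O(mK)=o(T)$, together with \eqref{GG} this gives
\[
G(y_0)\ls e^{-T/6+o(T)}+2(3/2)^{-m}e^{CT/\sqrt D}\ls\exp\big(-\tfrac13TD^{-1/3}\big)\ls\exp\big(-\tfrac13D^{5/3}\big).
\]
This contradicts \eqref{y0}.
\end{dwd}

\section{Bound along $V^\perp$}

\begin{prop}\label{p:out}
Suppose that $A$ satisfies \eqref{norms}, has a clean level $T$, and satisfies \eqref{high} and \eqref{low} for some $V$ of dimension less than $D$. Then $\disc(A)\ls\tau$.
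\end{prop}
\begin{dwd}
The density of $AX+U$ is
\[
f(y)=(2\pi)^{-d}\int\chi(\xi)\prod_j\cos\ip{\xi,a_j}\,e^{-i\ip{\xi,y}}\,d\xi .
\]
We first find a suitable point at which $f$ is large.

Apply Lemma \ref{l:dec} to $P_{V^\perp}Y$, with the vectors $P_{V^\perp}e_1,\ldots,P_{V^\perp}e_d$, $\ell=1$ and $\theta=\sqrt nD^2$. We obtain
\[
Y=P_VY+Y'+Y'',\qquad Y',Y''\in V^\perp,\qquad\|Y'\|_\infty\ls\sqrt nD^2,\qquad|Y'|\ls|Y| .
\]
Here $Y''\in\Lambda_s$ for some $s$, and
\[
2\ip{Y,Y''}=|P_{V^\perp}Y|^2-|Y'|^2+|Y''|^2\gs snD^4+|Y''|^2 .
\]
For a fixed $\lambda$, Proposition \ref{p:gibbs} with $u=\lambda/(2v)$ gives
\[
\mu\big(2\ip{Y,\lambda}\gs snD^4+|\lambda|^2\big)\ls3\exp\Big(-\frac{sD^2}4-\frac{|\lambda|^2}{8v}\Big).
\]
Summing over $s\gs1$ and over the at most $(2d)^s$ vectors $\lambda\in\Lambda_s$ with $|\lambda|^2>nd/D$, we get
\begin{equation}\label{Ypp}
\mu\big(|Y''|^2>nd/D\big)\ls e^{-d/(8D^3)}.
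\end{equation}

Let $\ccG$ be the set of values $y$ of $Y$ for which
\[
|P_Vy|\ls\tau/4,\qquad|y|^2\ls2.1\,nd,\qquad|y''|^2\ls nd/D .
\]
Since $T\ls n/D^4=o(d/D^3)$, Proposition \ref{p:in}, \eqref{Z} and \eqref{Ypp} give $\mu(\ccG)\gs e^{-T}/2$. Hence
\[
\P_X(AX\in\ccG)\gs Z\mu(\ccG)\gs e^{-o(d)}.
\]
The set $\ccG+[-\tau/4,\tau/4]^d$ lies in the ball of radius $\sqrt{2.2\,nd}$, whose volume is at most $(2.2e)^{d/2}/\omega\ls e^{0.9d}/\omega$. So there are $y\in\ccG$ and $u$ with $\|u\|_\infty\ls\tau/4$ such that
\begin{equation}\label{big}
f(y+u)\gs\omega e^{-d}.
\end{equation}

Now suppose that $\disc(A)>\tau$. Then $f$ vanishes on $[-3\tau/4,3\tau/4]^d$. We join this cube to $y+u$ by the curve
\[
\Gamma(z)=u+P_Vy+zy'+z^py'',\qquad p=\lceil30/\kappa\rceil+1 .
\]
The power $p$ keeps the large coordinates of $y''$ from leaving the cube too early. Let
\[
\delta=\frac\tau{8\sqrt nD^2}=\frac{e^{-K/30}}{8D^2}.
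\]
Since $\delta^{p-1}\ls1/n$ and $|y''|\ls n$, for $z\in[0,\delta]$ we have
\[
\|\Gamma(z)\|_\infty\ls\frac\tau4+\frac\tau4+\frac\tau8+\delta\ls\frac{3\tau}4,
\]
and thus $f(\Gamma(z))=0$. Define
\[
F(z)=(2\pi)^{-d}\int_{r\ls r_0}\chi(\xi)\prod_j\cos\ip{\xi,a_j}\,e^{-i\ip{\xi,\Gamma(z)}}\,d\xi,
\]
where the inner product is extended bilinearly. As $y',y''\in V^\perp$, the quantities $\ip{\xi,y'}$ and $\ip{\xi,y''}$ are bounded on the domain of integration. So $F$ is entire.

For real $z$, \eqref{high} gives $|F(z)-f(\Gamma(z))|\ls\omega e^{-0.41n}$. For $|z|=2$ the vector $\mathrm{Im}\,\Gamma(z)$ lies in $V^\perp$ and has norm at most
\[
2\sqrt{2.1\,nd}+2^p\sqrt{nd/D}\ls3\sqrt{nd}.
\]
Hence \eqref{low} gives $|F(z)|\ls\omega e^{7d}$ there.

Apply Lemma \ref{l:prop} with $m=12d$. Since $\log D=o(K)$, we have $(6/\delta)^m=e^{0.4n+o(n)}$. Therefore
\[
f(y+u)\ls|F(1)|+\omega e^{-0.41n}\ls\omega\Big(e^{-0.01n+o(n)}+e^{(7-12\log2+o(1))d}\Big)\ls\omega e^{-1.3d}.
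\]
This contradicts \eqref{big}.
\end{dwd}

\section{Proofs of the upper bounds}

By \eqref{norms} and Propositions \ref{p:V}, \ref{p:clean} and \ref{p:out}, there is an event $\Omega_0$ with $\P(\Omega_0)\ls\exp(-\frac13n\log^2n)$ such that, outside $\Omega_0$,
\begin{equation}\label{structure}
\disc(A)>\tau\quad\Longrightarrow\quad\mbox{some $S\in\ccS$ contains at least $n-n/D$ columns.}
\end{equation}
The columns are independent, so
\[
\P(\disc(A)>\tau)\ls\P(\Omega_0)+D^{Cn}2^n\Big(\frac{D^9}{\sqrt n}\Big)^{n-n/D}\ls n^{-n/2}D^{O(n)} .
\]
This proves Theorem \ref{th:up}.
\smallskip

We turn to Theorem \ref{th:tail}, and put $t=\va\sqrt d/\sigma$ with the original value of $d$. The lower bound follows from Theorem \ref{th:low}, since $t\sqrt n=o(n\log n+t^2)$.

For the upper bound we work with the enlarged matrix, and $t\gs\tau$. Let $B=(nd)^{1/4}$, so that $\sqrt d=o(B)$ and $B=o(\sqrt n)$. Let $J=\{j:|a_j|>B\}$, and write $A_I$ for the submatrix with columns in $I$. By Theorem \ref{th:ban}, the columns outside $J$ have discrepancy at most $CB\sqrt{\log n}$. Averaging over random signs shows that those in $J$ have discrepancy at most $\|A_J\|_F$. So $\disc(A)>t$ implies $\|A_J\|_F\gs u_J$, where
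\[
u_I=\max\big\{t_1,B\sqrt{|I|}\big\},\qquad t_1=\big(t-CB\sqrt{\log n}\big)_+ .
\]
Note that $t_1^2=t^2-o(t^2+n\log n)$. For a fixed set $I$ we have $\E\|A_I\|_F\ls\sqrt{2d|I|}\ls u_I\sqrt{2d}/B$. Gaussian concentration gives, uniformly in $I$,
\begin{equation}\label{long}
\P\big(\|A_I\|_F\gs u_I\big)\ls\exp\big(-(\tfrac12-o(1))u_I^2\big).
\end{equation}

If $t^2\gs n\log^{3/2}n$, it suffices to sum \eqref{long} over the $2^n$ sets $I$.

If $t^2<n\log^{3/2}n$, then $\Omega_0$ is negligible. So is the contribution of the sets with $|I|>n/D$, because for them $u_I^2\gs n\log^2n$. In the remaining case \eqref{structure} gives disjoint sets $I,I'$ and some $S\in\ccS$ such that $\|A_I\|_F\gs u_I$, $|I'|\gs n-2n/D$ and $a_j\in S$ for all $j\in I'$. By independence, this has probability at most
\[
3^nD^{Cn}\Big(\frac{D^9}{\sqrt n}\Big)^{n-2n/D}e^{-(1/2-o(1))t_1^2}=\exp\Big(-\big(\tfrac12+o(1)\big)(n\log n+t^2)\Big).
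\]
Theorem \ref{th:tail} follows.
\smallskip

We close with two remarks. First, let $\sigma<1$ be fixed and put $s=\lceil\sigma^{-2}\rceil$. Then $|\E a_j|\ls\sqrt{sd}$, so our upper bounds apply once $A$ is enlarged to $sd$ rows. In Section \ref{s:low} the term $3\sqrt n$ becomes $(2+1/\sigma)\sqrt n$. Thus Theorems \ref{th:up} and \ref{th:tail} remain true with $n/(30sd)$ in place of $n/(30d)$ in $\va_0$, and with constants that also depend on $\sigma$. In particular, if $\sigma,a>0$ are fixed, $d\to\infty$ and $n/(d\log d)\to\infty$, then
\[
\P\big(\disc(M+R)>d^{-a}\big)=n^{-(1/2+o(1))n}.
\]
For fixed $\sigma$ this is the high probability bound asked for in \cite{BJMSS}, with the optimal exponent.

Second, we have not optimized the constant $1/30$ in $\va_0$. It cannot exceed $\log2$, since a union bound over signings gives
\[
\P\big(\disc(M+R)\ls\va\big)\ls2^n\Big(\frac{\va}{\sigma}\sqrt{\frac dn}\Big)^d .
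\]
We leave open whether Theorem \ref{th:tail} holds with every constant below $\log2$.

\end{document}
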